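# Adam under Activation Quantization: The Critical Stabilizer and Optimal Rates in Pipeline Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing the activations exchanged between pipeline stages saves bandwidth, but it biases the gradient. For TAH-Quant, He et al. model this effect as a relative error with parameter $\delta\in(0,1]$. They prove that momentum SGD converges, and state without proof that the analysis carries over to Adam. We determine when it does, with no added assumption. Let $\varepsilon$ be the stabilizer in Adam's denominator, $L$ the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the sampling variance, and put

$$\varepsilon_\sigma=\frac{(1+\sqrt{1-\delta})(1-\sqrt\delta)}{2\sqrt\delta}\,\sigma,\qquad \varepsilon_\Delta=\frac{1-\sqrt\delta}{2}\sqrt{L\Delta}.$$

If $\varepsilon>\varepsilon_\sigma+15\varepsilon_\Delta$, Adam converges at a dimension-free rate $\mathcal O(1/\sqrt T)$. If $\varepsilon<\max\{\varepsilon_\sigma,\varepsilon_\Delta\}$, a single convex problem defeats every choice of momentum parameters and learning-rate schedule. The two bounds agree within a factor of 16, and their ratio tends to one when noise dominates. For momentum SGD, the same analysis improves the factors $\delta^{-5/2}$ and $\delta^{-5/4}$ in the known rate to $\delta^{-1}$. We prove that no randomized algorithm does better.

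## 1 Introduction

Training a large language model over a slow network requires compressing the activations that pass between pipeline stages [1, 2]. The compressed activations enter nonlinear layers, so the resulting gradient is biased. The exact gradient is never computed, which rules out error feedback on the gradient. We ask *which optimizers tolerate this bias, and how fast they can converge.*

He et al. [1] assume that the quantized gradient and its mean have squared relative error at most $1-\delta$. Their main theorem, after tuning, bounds the average squared gradient norm of momentum SGD by

$$\mathcal O\Big(\frac{L\Delta}{\delta^{5/2}T}+\frac{\sigma\sqrt{L\Delta}}{\delta^{5/4}\sqrt T}\Big).\tag{1}$$

Language models, however, are usually trained with Adam [3], and the extension announced in [1] faces two obstacles. First, quantization rotates the gradient and coordinate-wise rescaling rotates it again, so the update can point uphill. Second, under bounded variance alone, Adam's preconditioner has unbounded condition number and is correlated with the momentum. Our contributions are as follows.

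**Contribution 1.** We prove that Adam converges under exactly the assumptions of [1] when $\varepsilon>\varepsilon_\sigma+15\varepsilon_\Delta$ (Theorem 4.7). No clipping, bounded gradients or light tails are needed. We also prove that no tuning gives convergence when $\varepsilon<\max\{\varepsilon_\sigma,\varepsilon_\Delta\}$ (Theorem 4.8).

**Contribution 2.** We extend the theorem of [1] to arbitrary sample-dependent preconditioners with spectrum in $[1/\kappa,1]$. Convergence is guaranteed exactly when $\kappa<(1+\sqrt\delta)/(1-\sqrt\delta)$ (Theorems 4.5 and 4.8). The case $\kappa=1$ is momentum SGD, for which both powers of $\delta$ in (1) become $\delta^{-1}$.

**Contribution 3.** We show that this improved rate is optimal among all randomized algorithms. If the assumption on the mean is deleted, the minimax error is $(1-\delta)\sigma^2/\delta$, with constant exactly one, plus an excess of the same order as that rate (Theorem 4.9).

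## 2 Preliminary and Related Work

**SGD with biased gradients.** The closest upper bound is due to Ajalloeian and Stich [4]; see also [5]. In our setting their noise condition holds with $M=2/\delta$, by Lemma A.1. Their theorem then gives $\mathcal O(L\Delta/(\delta^2T)+\sigma\sqrt{L\Delta}/(\delta\sqrt T))$ for plain SGD. They also identify an error floor for SGD of the same form as ours. Thus our $T^{-1/2}$ term was already attainable without momentum or preconditioning, while our $T^{-1}$ term is smaller by a factor $\delta$. The momentum analyses in [6, 7] require the relative error to lie below a fixed numerical constant.

**Convergence of Adam.** Reddi et al. [8] show that Adam can fail with fixed momentum parameters. With unbiased gradients, retuning restores convergence [9–11]. No retuning of those parameters repairs the failure found here. Tang et al. [12] treat floating-point errors with a precision that grows with the horizon, whereas our $\delta$ is fixed.

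We use three earlier ideas. A long momentum window handles sample-dependent preconditioners, as in Guo et al. [9]. A stopping time replaces bounded gradients, as in Li et al. [10]. The largest angle between $m$ and $Pm$ is the one given by the classical Kantorovich inequality [13].

**Lower bounds.** Hiding directions along a chain is the method of Carmon et al. [14] and Arjevani et al. [15]. We claim no priority for the unquantized case $\delta=1$. Huang et al. [16] obtain a term $L\Delta/(\delta T)$ for zero-respecting distributed methods with compressors that contract in expectation. Shyam and Bullins [17] treat additive bias and resolve the attainable accuracy up to constants. Our oracle obeys the relative bound on every sample, and our bound also resolves the excess above the floor.

## 3 Adaptive Updates with Quantized Activations

At step $t$, a pass through the quantized pipeline returns $\hat g_t$ in place of the stochastic gradient $g_t$. Starting from $x_0\in\mathbb R^d$ and $m_{-1}=0$, we update

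$$m_t=(1-\beta_1)m_{t-1}+\beta_1\hat g_t,\qquad x_{t+1}=x_t-\eta_tP_tm_t.\tag{2}$$

As in [1], $\beta_1$ is the weight of the new gradient. Momentum SGD is the case $P_t=I$. Adam with stabilizer $\varepsilon>0$ is the case

$$P_t=\operatorname{diag}\Big(\frac{\varepsilon}{\varepsilon+\sqrt{v_t}}\Big),\qquad v_t=\sum_{k=0}^tw_{t,k}\,\hat g_k\odot\hat g_k,\qquad w_{t,k}=\frac{\beta_2(1-\beta_2)^{t-k}}{1-(1-\beta_2)^{t+1}}.\tag{3}$$

This is the algorithm of [3], including both bias corrections, with learning rate $\eta_t\varepsilon(1-(1-\beta_1)^{t+1})$. Our upper bounds use a constant $\eta_t=\eta$, which corresponds to a warm-up schedule. Our counterexamples allow every deterministic schedule.

## 4 Theoretical Analysis

We seek a stationary point of $f(x)=\mathbb E_\xi F(x;\xi)$. Let $\mathcal F_t$ be the history before sample $t$ is drawn, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Norms are Euclidean, and $L,\Delta,\sigma>0$.

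### 4.1 Assumptions

**Assumption 4.1 (Lower Boundedness).** With $f^*=\inf f$, we have $f(x_0)-f^*\le\Delta$.

**Assumption 4.2 ($L$-Smoothness).** The map $\nabla f$ is $L$-Lipschitz.

**Assumption 4.3 (Stochastic Gradient).** $\mathbb E_tg_t=\nabla f(x_t)$ and $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

**Assumption 4.4 (Quantization Error).** There are $\delta\in(0,1]$ and $\zeta\in[0,\sigma]$ such that, almost surely,

$$\|\hat g_t-g_t\|^2\le(1-\delta)\|g_t\|^2,\tag{4}$$

$$\|\mathbb E_t\hat g_t-\nabla f(x_t)\|^2\le(1-\delta)\big(\|\nabla f(x_t)\|^2+\zeta^2\big).\tag{5}$$

With $\zeta=0$, these are the assumptions of [1]. With $\zeta=\sigma$, inequality (5) follows from (4) by Jensen's inequality, so this choice amounts to deleting (5).

### 4.2 Convergence Guarantees

Put $\alpha=\sqrt{1-\delta}$ and

$$\kappa_\delta=\frac{1+\sqrt\delta}{1-\sqrt\delta},\qquad\varepsilon_\sigma=(1+\alpha)\sigma\,\frac{1-\sqrt\delta}{2\sqrt\delta},\qquad\varepsilon_\Delta=\frac{1-\sqrt\delta}2\sqrt{L\Delta},$$

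where $\kappa_1=\infty$. All proofs are in Appendix A.

**Theorem 4.5 (Bounded preconditioners).** Let Assumptions 4.1–4.4 hold and let $1\le\kappa<\kappa_\delta$. Let the $P_t$ be symmetric with $\kappa^{-1}I\preceq P_t\preceq I$. They may depend on the past and on the current sample. Set

$$\mu=1-\tfrac12(1-\kappa^{-1})(1+\delta^{-1/2})>0.$$

If $0<\beta_1\le1/2$ and $0<\eta\le\mu\beta_1/(2L)$, then for every $T\ge1$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac1{\mu\delta}\Big(\frac{2\Delta}{\eta T}+4\beta_1\sigma^2+(1-\delta)\zeta^2\Big).$$

**Corollary 4.6.** In Theorem 4.5, choose $\beta_1=\min\{1/2,\sqrt{L\Delta/(\mu\sigma^2T)}\}$ and $\eta=\mu\beta_1/(2L)$. Then

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{(1-\delta)\zeta^2}{\mu\delta}+\frac{8L\Delta}{\mu^2\delta T}+\frac{8\sigma}{\delta}\sqrt{\frac{L\Delta}{\mu^3T}}.$$

For momentum SGD we have $\mu=1$, and this tuning does not use $\delta$. The theorem of [1] needs $\beta_1<\delta/(24-12\delta)$ and $\eta\le\beta_1\sqrt{\delta/8}/L$.

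Theorem 4.5 does not cover Adam, because one large sample can make the condition number in (3) arbitrarily large. The next theorem is our main result.

**Theorem 4.7 (Adam).** Let Assumptions 4.1–4.4 hold with $\zeta=0$. Fix $\beta_2\in(0,1]$, $p\in(0,1)$ and $\varepsilon>\varepsilon_\sigma+15\varepsilon_\Delta$. Set

$$\mu=\frac{\varepsilon-\varepsilon_\sigma-15\varepsilon_\Delta}{\varepsilon+2\sigma+5\sqrt{L\Delta}},\qquad\beta_1=\sqrt{\frac{pL\Delta}{2\mu\sigma^2T}},\qquad\eta=\frac{\mu\beta_1}{4L}.$$

There is a $T_0$, depending only on $(L,\Delta,\sigma,\delta,\varepsilon,\beta_2,p)$, such that for each $T\ge T_0$, with probability at least $1-p$, Adam satisfies

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{34\,\sigma}{\delta}\sqrt{\frac{L\Delta}{\mu^3pT}}.$$

### 4.3 Matching Lower Bounds

**Theorem 4.8 (Non-convergence).** Let $\delta\in(0,1)$. In each case below there is a problem with convex $L$-smooth sample losses that satisfies Assumptions 4.1–4.4 with $\zeta=0$. On that problem, the conclusion holds for every $t$, all $\beta_1,\beta_2\in(0,1]$, and every deterministic schedule $\eta_t\ge0$.

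1. If $P_t=\operatorname{diag}(1/\kappa,1)$ with $\kappa\ge\kappa_\delta$, then $\|\nabla f(x_t)\|^2=2L\Delta$.
2. If $\varepsilon\le\varepsilon_\Delta$, then Adam has $\|\nabla f(x_t)\|^2=2L\Delta$.
3. If $\varepsilon<\varepsilon_\sigma$, then Adam has $\mathbb P(\|\nabla f(x_t)\|=\gamma)\ge1/120$, where $\gamma=\sup\|\nabla f\|>0$. Here $d=3$.

In case 3, the time average of $\|\nabla f(x_t)\|^2$ is bounded and has mean at least $\gamma^2/120$. It therefore cannot tend to zero in probability.

For the next result, an algorithm chooses each point from its own randomness and the earlier quantized gradients. An oracle draws a fresh pair $(g,\hat g)$ at each query and reveals $\hat g$. As is usual in the oracle model, $g$ need not be the gradient of a smooth sample loss. Our upper bounds hold in this model.

**Theorem 4.9 (All algorithms).** Let $\delta\in(0,1]$, $\zeta\in[0,\sigma]$ and $p\in(0,1)$. Suppose that

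$$\gamma^2:=\frac{(1-\delta)\zeta^2}{\delta}+10^{-5}\Big(\frac{L\Delta}{\delta T}+\frac\sigma\delta\sqrt{\frac{L\Delta}T}\Big)\le\frac{L\Delta}{402}.$$

For every randomized algorithm there are a dimension, an objective and an oracle satisfying Assumptions 4.1–4.4 for which $\min_{t<T}\|\nabla f(x_t)\|\ge\gamma$ with probability at least $1-p$.

**Remark.** These results have three consequences.

First, Adam's critical stabilizer lies between $\max\{\varepsilon_\sigma,\varepsilon_\Delta\}$ and $\varepsilon_\sigma+15\varepsilon_\Delta$. For $\delta<1$, the ratio of these bounds is at most $\min\{16,\,1+15\sqrt{\delta L\Delta}/\sigma\}$. The constant in $\varepsilon_\sigma$ is therefore exact as $\delta L\Delta/\sigma^2\to0$.

Second, Theorem 4.9 matches Corollary 4.6 for momentum SGD, including the constant in the floor. It also matches Theorem 4.7 when $\mu$ and $p$ are bounded below.

Third, the value $\delta=0.6$ measured in [1] gives $\kappa_\delta\approx7.9$ and $\varepsilon_\sigma\approx0.24\sigma$. A guarantee for Adam with a much smaller stabilizer must use some property of the quantizer beyond (4) and (5). Our counterexamples concern these inequalities and do not show that TAH-Quant fails in practice.

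## 5 Conclusion

Under the assumptions of [1], Adam converges when its stabilizer is above a critical value, and can fail for every tuning below it. We located this value within a factor of 16, and exactly in the noise-dominated limit. We also found the exact admissible condition number and the minimax rate. The exact critical value away from that limit remains open. So do the best dependence on $\mu$ and a version of Theorem 4.7 for short horizons or fixed $\beta_1$.

## A Missing Proofs

Write $\beta=\beta_1$, $q=1-\beta$ and $G_t=\nabla f(x_t)$. Define

$$h_t=\mathbb E_t\hat g_t,\qquad z_t=\hat g_t-h_t,\qquad b_t=2\langle G_t,h_t\rangle,\qquad W_t=\|G_t\|\|m_t\|+\langle G_t,m_t\rangle\ge0,$$

$$J_t=(1-\delta)\|G_t\|^2-\|h_t-G_t\|^2=b_t-\|h_t\|^2-\delta\|G_t\|^2.$$

By (5), $-\alpha^2\zeta^2\le J_t\le\|G_t\|^2$. For $n\ge1$, let

$$\mathsf G_n=\sum_{t<n}\|G_t\|^2,\qquad\mathsf M_n=\sum_{t<n}\|m_t\|^2+\frac q\beta\|m_{n-1}\|^2,\qquad R_n=\delta\mathsf G_n+\mathsf M_n.$$

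Since $\|P_t\|\le1$ and $\|\hat g_t\|\le2\|g_t\|$, all iterates are square integrable by induction.

### A.1 Three lemmas

**Lemma A.1 (Moments).** We have $\mathbb E_t\|z_t\|^2\le4\sigma^2+2J_t$. If $\zeta=0$, then $0\le b_t\le4\|G_t\|^2$ and

$$(\mathbb E_t\|\hat g_t\|^2)^{1/2}\le(1+\alpha)\sigma+\sqrt{b_t}.$$

*Proof.* The error $\hat g_t-g_t$ has conditional mean $h_t-G_t$. By (4), its conditional variance is at most $\alpha^2\sigma^2+J_t$. Minkowski's inequality gives

$$(\mathbb E_t\|z_t\|^2)^{1/2}\le\sigma+\sqrt{\alpha^2\sigma^2+J_t},$$

which proves the first claim.

If $\zeta=0$, then $J_t\ge0$ and $\|h_t\|\le2\|G_t\|$, which give the bounds on $b_t$. Moreover,

$$(\mathbb E_t\|\hat g_t\|^2)^{1/2}\le\Big(\|h_t\|^2+\big((1+\alpha)\sigma+\sqrt{J_t}\big)^2\Big)^{1/2}\le(1+\alpha)\sigma+\sqrt{\|h_t\|^2+J_t},$$

and $\|h_t\|^2+J_t\le b_t$. ∎

**Lemma A.2 (Descent lemma).** Suppose that $(1-r_t)I\preceq P_t\preceq I$ with $r_t\in[0,1]$. Fix $r\in[0,1]$ and let $a=1-r/2$. On every sample path and for every $n\ge1$,

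$$\frac{f(x_n)-f^*}\eta+2a\sum_{t<n}\langle G_t,\hat g_t\rangle\le\frac{2\Delta}\eta+\frac r{2\sqrt\delta}R_n+\frac{2\eta L}\beta\mathsf M_n+\sum_{t<n}(r_t-r)W_t.$$

*Proof.* Since $\|P_t-(1-r_t/2)I\|\le r_t/2$,

$$2\langle G_t,P_tm_t\rangle\ge2\langle G_t,m_t\rangle-r_tW_t=2a\langle G_t,m_t\rangle-r\|G_t\|\|m_t\|-(r_t-r)W_t.$$

Smoothness and $2\sqrt\delta\|G_t\|\|m_t\|\le\delta\|G_t\|^2+\|m_t\|^2$ now give

$$\frac{2(f(x_n)-f(x_0))}\eta+2a\sum_{t<n}\langle G_t,m_t\rangle\le\frac r{2\sqrt\delta}R_n+\eta L\mathsf M_n+\sum_{t<n}(r_t-r)W_t.\tag{6}$$

Next, $\hat g_t-m_t=(q/\beta)(m_t-m_{t-1})$. Summation by parts yields

$$2\sum_{t<n}\langle G_t,\hat g_t-m_t\rangle=\frac{2q}\beta\Big(\langle G_n,m_{n-1}\rangle-\sum_{t<n}\langle G_{t+1}-G_t,m_t\rangle\Big)\le\frac{\|G_n\|^2}{2\eta L}+\frac{2q\eta L}\beta\mathsf M_n.$$

Here we used Young's inequality and $\|G_{t+1}-G_t\|\le\eta L\|m_t\|$. Multiply by $a\le1$ and add to (6). The claim follows from $\|G_n\|^2\le2L(f(x_n)-f^*)$ and $1+2q/\beta\le2/\beta$. ∎

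**Lemma A.3 (Momentum energy).** Let $\bar m_t=qm_{t-1}+\beta h_t$. On every sample path,

$$R_n\le\sum_{t<n}\big(b_t-J_t+2\langle\bar m_t,z_t\rangle+\beta\|z_t\|^2\big).$$

*Proof.* We have $m_t=\bar m_t+\beta z_t$ and, by convexity, $\|\bar m_t\|^2\le q\|m_{t-1}\|^2+\beta\|h_t\|^2$. Hence

$$\beta^{-1}\big(\|m_t\|^2-q\|m_{t-1}\|^2\big)\le\|h_t\|^2+2\langle\bar m_t,z_t\rangle+\beta\|z_t\|^2.$$

The left sides sum to $\mathsf M_n$. Add $\delta\mathsf G_n$ and use the definition of $J_t$. ∎

### A.2 Proof of Theorem 4.5 and Corollary 4.6

For $\beta\le1/2$, Lemma A.1 gives

$$-J_t+\beta\,\mathbb E_t\|z_t\|^2\le-(1-2\beta)J_t+4\beta\sigma^2\le\alpha^2\zeta^2+4\beta\sigma^2.$$

By Lemma A.3, therefore,

$$\mathbb E\sum_{t<T}2\langle G_t,\hat g_t\rangle=\mathbb E\sum_{t<T}b_t\ge\mathbb ER_T-T(\alpha^2\zeta^2+4\beta\sigma^2).$$

Apply Lemma A.2 with $r_t=r=1-1/\kappa$. Since $a-r/(2\sqrt\delta)=\mu$,

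$$\mu\delta\,\mathbb E\mathsf G_T+\Big(\mu-\frac{2\eta L}\beta\Big)\mathbb E\mathsf M_T\le\frac{2\Delta}\eta+T(\alpha^2\zeta^2+4\beta\sigma^2).$$

The second term on the left is nonnegative, which proves the theorem. For the corollary, substitute the parameters and use $1/\beta\le2+\sqrt{\mu\sigma^2T/(L\Delta)}$. ∎

### A.3 Proof of Theorem 4.7

Adam's second moment forgets its past in $\mathcal O(\log T)$ steps, while $G_t$ and $m_t$ barely move in that time. This lets us average the preconditioner by Jensen's inequality, without bounding it on each path.

Throughout, $T$ is large, and implicit constants depend only on $(L,\Delta,\sigma,\delta,\varepsilon,\beta_2,p)$. Both $\beta$ and $\eta$ are $\Theta(T^{-1/2})$.

**Step 1: Stopping.** Let $\Gamma=\sqrt{6L\Delta}$. Let $\tau$ be the first $t\le T$ with

$$f(x_t)-f^*>3\Delta\quad\text{or}\quad\|m_{t-1}\|>2\Gamma/\mu,$$

and let $\tau=T$ if there is none. Then $\tau\ge1$, and $I_t=\mathbf 1\{t<\tau\}$ is $\mathcal F_t$-measurable. On $\{t<\tau\}$,

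$$\|G_t\|\le\Gamma,\qquad\|m_{t-1}\|=\mathcal O(1),\qquad\mathbb E_t\|\hat g_t\|^2=\mathcal O(1),\qquad\max_{k<t}\|\hat g_k\|^2=\mathcal O(T).\tag{7}$$

The last bound follows from $\hat g_k=(m_k-qm_{k-1})/\beta$.

Choose

$$(S,\iota)=\begin{cases}((1+\alpha)\sigma+2\Gamma,\ 0),&\delta\ge1/9,\\((1+\alpha)\sigma,\ 1),&\delta<1/9.\end{cases}$$

In both cases Lemma A.1 gives

$$\mathbb E_t[I_t\|\hat g_t\|^2]\le\big(S+\iota\sqrt{I_tb_t}\big)^2.\tag{8}$$

Let $\varrho(s)=s/(s+\varepsilon)$ and $s_t^2=\sum_{k\le t}w_{t,k}\|\hat g_k\|^2$. Every coordinate of $v_t$ is at most $s_t^2$, so Lemma A.2 applies with $r_t=\varrho(s_t)$. Set $r=\varrho(S)$, $a=1-r/2$ and $\nu=\iota\Gamma/(S+\varepsilon)$. Then

$$a-\frac r{2\sqrt\delta}-2\nu=\frac{\varepsilon-S\frac{1-\sqrt\delta}{2\sqrt\delta}-2\iota\Gamma}{S+\varepsilon}\ge\frac{\varepsilon-\varepsilon_\sigma-3(1-\sqrt\delta)\Gamma}{S+\varepsilon}\ge\mu.\tag{9}$$

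The last step uses $6\sqrt6<15$ and $S\le2\sigma+5\sqrt{L\Delta}$.

Put

$$K=\lceil3\ln T/\beta_2\rceil,\qquad Q=\mathbb E[\mathsf G_\tau+\mathsf M_\tau]<\infty,\qquad B=\sum_{t<\tau}b_t.$$

Call a random variable *negligible* if its $L^1$ norm is $\mathcal O(K(1+\sqrt Q))$. Write $U\lesssim V$ when $U\le V+N$ for a negligible $N$.

We use the following fact twice.

$(*)$ If $Y_j$ is $\mathcal F_{j+K+1}$-measurable and $\sum_j\mathbb EY_j^2=\mathcal O(Q)$, then $\sum_j(Y_j-\mathbb E_jY_j)$ is negligible.

Indeed, summands whose indices differ by more than $K$ are orthogonal. The second moment of the sum is thus at most $(2K+1)\sum_j\mathbb EY_j^2$.

**Step 2: Averaging the preconditioner.** We prove that

$$\sum_{t<\tau}(r_t-r)W_t\lesssim\nu(\mathsf M_\tau+B).\tag{10}$$

For $j\ge0$, define the $\mathcal F_j$-measurable variable

$$\widetilde W_j=I_j\big(\|G_j\|\|m_{j-1}\|+\langle G_j,m_{j-1}\rangle\big),\qquad0\le\widetilde W_j\le2\Gamma I_j\|m_{j-1}\|=\mathcal O(1).$$

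For $j<0$, set $\widetilde W_j=0$, $m_j=0$ and $G_j=G_0$. If $t<\tau$ and $j=t-K$, then

$$|W_t-\widetilde W_j|\le2\|G_t\|\|m_t-m_{j-1}\|+2\|G_t-G_j\|\|m_{j-1}\|.$$

By (7),

$$\mathbb E\sum_{t<\tau}\big(\|m_t-m_{t-1}\|^2+\|G_t-G_{t-1}\|^2\big)=\mathcal O\big((\beta^2+\eta^2)T\big)=\mathcal O(1).$$

The corresponding sums with lag at most $K+1$ are therefore $\mathcal O(K^2)$ in expectation. By Cauchy–Schwarz, $\sum_{t<\tau}|W_t-\widetilde W_{t-K}|$ is negligible.

We have $|r_t-r|\le1$, and at most $K$ indices satisfy $I_j=1$ and $I_{j+K}=0$. Using these facts and then $(*)$,

$$\sum_{t<\tau}(r_t-r)W_t\lesssim\sum_{j\ge0}\widetilde W_j(I_{j+K}r_{j+K}-r)\lesssim\sum_{j\ge0}\widetilde W_j\big(\mathbb E_j[I_{j+K}r_{j+K}]-r\big).\tag{11}$$

Fix $j\ge0$, let $t=j+K$, and define $y_j=\sum_{k=j}^tw_{t,k}I_kb_k$. The weights $w_{t,k}$ with $k<j$ sum to at most $(1-\beta_2)^K\le T^{-3}$. By (7), those terms contribute $\mathcal O(T^{-2})$ to $I_ts_t^2$. For the remaining terms, use $I_t\le I_k$, the tower property, (8) and Minkowski's inequality. This gives

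$$(\mathbb E_j[I_ts_t^2])^{1/2}\le S+\iota\sqrt{\mathbb E_jy_j}+\mathcal O(1/T).$$

The function $\varrho$ is increasing and concave, and $\varrho(S+s)\le r+s/(S+\varepsilon)$ for $s\ge0$. Since $I_tr_t=\varrho(I_ts_t)$, Jensen's inequality yields

$$\mathbb E_j[I_tr_t]-r\le\frac{\iota\sqrt{\mathbb E_jy_j}}{S+\varepsilon}+\mathcal O(1/T).$$

The last sum in (11) is thus at most

$$2\nu\sum_jI_j\|m_{j-1}\|\sqrt{\mathbb E_jy_j}+\mathcal O(1)\le\nu\Big(\mathsf M_\tau+\sum_j\mathbb E_jy_j\Big)+\mathcal O(1).$$

For $t\ge K$ we have $w_{t,k}\le\beta_2(1-\beta_2)^{t-k}/(1-T^{-3})$. Hence $\sum_jy_j\le B/(1-T^{-3})\le B+\mathcal O(1)$. Also $0\le y_j\le4\Gamma^2$, so $\sum_j\mathbb Ey_j^2=\mathcal O(\mathbb EB)=\mathcal O(Q)$. Fact $(*)$ gives $\sum_j\mathbb E_jy_j\lesssim B$, which proves (10).

**Step 3: Closing the estimate.** By (7), the martingale sums $\sum_tI_t\langle G_t,z_t\rangle$ and $\sum_tI_t\langle\bar m_t,z_t\rangle$ have second moments $\mathcal O(Q)$, so they are negligible. Let $X=\beta\sum_{t<\tau}\|z_t\|^2$. Since $J_t\ge0$, Lemma A.3 gives $R_\tau\lesssim B+X$.

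Lemma A.2, together with (10) and $2\eta L/\beta=\mu/2$, gives

$$\frac{f(x_\tau)-f^*}\eta+(a-\nu)B\lesssim\frac{2\Delta}\eta+\Big(\frac r{2\sqrt\delta}+\frac\mu2+\nu\Big)R_\tau.$$

By (9), $0<a-\nu\le1$. Substituting the lower bound on $B$ and using (9) again, we find a negligible $N\ge0$ with

$$\frac{f(x_\tau)-f^*}\eta+\frac\mu2R_\tau\le\frac{2\Delta}\eta+X+N.\tag{12}$$

Lemma A.1 and $\mathbb E\mathsf G_\tau\le\min\{Q,\Gamma^2T\}$ give

$$\mathbb EX\le4\beta\sigma^2T+2\beta\,\mathbb E\mathsf G_\tau\le4\beta\sigma^2T+\mathcal O(\sqrt Q).$$

Taking expectations in (12) shows that $Q=\mathcal O(\sqrt T+K\sqrt Q)$. As $K=\mathcal O(\log T)$, this forces $Q=\mathcal O(\sqrt T)$. By Markov's inequality,

$$\mathbb P\Big(X+N>\frac\Delta\eta\Big)\le\frac{4\eta\beta\sigma^2T}\Delta+\mathcal O(T^{-1/4}\log T)=\frac p2+\mathcal O(T^{-1/4}\log T).$$

This is at most $p$ for $T\ge T_0$.

On the complementary event, (12) gives

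$$f(x_\tau)-f^*\le3\Delta,\qquad R_\tau\le\frac{24L\Delta}{\mu^2\beta},\qquad\|m_{\tau-1}\|^2\le\beta R_\tau\le\frac{4\Gamma^2}{\mu^2}.$$

Neither stopping condition holds at $\tau$, so $\tau=T$. Therefore $\mathsf G_T/T\le24L\Delta/(\mu^2\delta\beta T)$. Substitute $\beta$ and use $24\sqrt2<34$. ∎

### A.4 Proof of Theorem 4.8

Auxiliary symbols in this subsection and the next are local. Put

$$c=\sqrt\delta,\qquad u=\Big(\sqrt{\tfrac{1+c}2},\sqrt{\tfrac{1-c}2}\Big),\qquad w=c\,(u_1,-u_2).$$

Then $\|u\|=1$ and $\|w-u\|^2=1-\delta$. For positive $p_1,p_2,s$, direct calculation gives

$$\langle u,\operatorname{diag}(p_1,p_2)w\rangle\le0\iff\frac{p_2}{p_1}\ge\kappa_\delta,\qquad\quad1+\frac s\varepsilon>\kappa_\delta\iff\varepsilon<\frac{s(1-c)}{2c}.\tag{13}$$

For $0<\gamma\le\sqrt{2L\Delta}$, let $x_0=0$ and

$$f(x)=\varphi(\langle u,x\rangle),\qquad\varphi'(y)=\min\{\gamma,\max\{0,\gamma+Ly\}\}.$$

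This function is convex and $L$-smooth, with initial gap $\gamma^2/(2L)\le\Delta$. Its gradient norm is at most $\gamma$, and equals $\gamma$ at $x_t$ whenever $y_t:=\langle u,x_t\rangle\ge0$.

**Case 1.** Take $\gamma=\sqrt{2L\Delta}$, $g=\nabla f$ and $\hat g=\varphi'w$. Both (4) and (5) hold. Every $m_t$ is a nonnegative multiple of $w$, so $y_t$ is nondecreasing by (13).

**Case 2.** Use the same problem, but replace the second coordinate of each of $u$ and $w$ by $n$ copies divided by $\sqrt n$. While $y_t\ge0$, we have $\hat g_t=\gamma w$, so Adam's preconditioner is constant. Its first entry is $p_1=(1+s/\varepsilon)^{-1}$ with $s=c\sqrt{(1+c)L\Delta}$. Its other entries share a value $p_2$, which tends to one as $n\to\infty$.

Since $\varepsilon\le\varepsilon_\Delta<s(1-c)/(2c)$, we have $p_2/p_1>\kappa_\delta$ for large $n$. By (13) and induction, $y_t$ is nondecreasing.

**Case 3.** Append a zero third coordinate to $u$ and $w$. Since $\varepsilon<\varepsilon_\sigma$, we can choose $0<\sigma_1<\sigma$ and $s\in(\sigma_1,(1+\alpha)\sigma_1)$ with $\varepsilon<s(1-c)/(2c)$. Let $\Lambda=2s/\alpha$, and choose $\rho\in(0,1/2]$ with $\sigma_1^2+\rho\Lambda^2\le\sigma^2$.

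Let $\chi$ be a uniform random sign. Draw a noise vector $n$ and a sign $\omega$ as follows.

- With probability $1-\rho$, set $n=(\sigma_1\chi,0,0)$ and $\omega=\chi$.
- With probability $\rho$, set $n=(0,0,\Lambda\chi)$ and draw $\omega\in\{\pm1\}$ with mean $\varphi'w_1/(\rho s)$. This is possible when $\gamma\le\rho s$.

The sample loss is $f(x)+\langle n,x\rangle$, and we set

$$g=\nabla f+n,\qquad\hat g=(s\omega,\ \varphi'w_2,\ n_3).$$

Assumption 4.3 holds, and (5) holds because $\mathbb E\hat g=\varphi'w$. When $\varphi'=0$, inequality (4) is strict in both branches, since $s-\sigma_1<\alpha\sigma_1$ and $s<\alpha\Lambda$. By continuity, it holds everywhere once $\gamma$ is small.

Adam's first preconditioner entry is always $p_1=(1+s/\varepsilon)^{-1}$. Its second is at least $p_2=(1+\gamma/\varepsilon)^{-1}$. Decrease $\gamma$ until $p_2/p_1\ge\kappa_\delta$.

Fix $t$, and define the deterministic weights $c_k=\sum_{j=k}^{t-1}\eta_j\beta q^{j-k}\ge0$. The second coordinate of every $m_j$ is nonpositive, and $s\,\mathbb E_k\omega_k=\varphi'(y_k)w_1$. Hence (13) gives

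$$y_t\ge-\sum_{k<t}c_k\big(u_1p_1s\omega_k+u_2p_2w_2\varphi'(y_k)\big)\ge u_1p_1s\,Z,\qquad Z:=\sum_{k<t}c_k(\mathbb E_k\omega_k-\omega_k).$$

Let $V=\sum_kc_k^2$. If $V=0$, then $y_t\ge0$ surely. Otherwise, $|\mathbb E_k\omega_k|\le1/2$ gives $\mathbb EZ^2\ge3V/4$. The Azuma–Hoeffding inequality gives $\mathbb P(|Z|>z)\le2e^{-z^2/(2V)}$, so $\mathbb EZ^4\le16V^2$. Since $\mathbb EZ=0$, the Cauchy–Schwarz and Hölder inequalities yield

$$\mathbb P(Z>0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac9{1024}>\frac1{120}.\qquad∎$$

### A.5 Proof of Theorem 4.9

**Lemma A.4 (Hidden direction).** Let $u$ be uniform on the unit sphere of $\mathbb R^D$. In each of at most $T$ rounds, a randomized player chooses $y_t\in\mathbb R^D$ and learns $\langle y_t,u\rangle$. The player may then choose $\lambda_t$ and receive $Y_t=\lambda_tu+Z_t$, where $Z_t$ is a fresh uniform unit vector orthogonal to $y_t$ and $u$. Suppose that always $\sum_t\lambda_t^2\le1/4$. Then, uniformly over players, the probability that $\|y_t-3u\|>2$ for all $t$ tends to one as $D\to\infty$.

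*Proof.* Let $\Pi$ project onto the span of the vectors $y_t$ and $Y_t$ seen so far. Its rank is at most $2T$. The player knows $\Pi u$, because $\langle Y_t,u\rangle=\lambda_t$.

Given the transcript, the law of $u$ is invariant under orthogonal maps that fix this span pointwise. This follows by induction. Conditioning on $\langle y_t,u\rangle$ preserves invariance under the maps that also fix $y_t$. The joint conditional law of $(u,Y_t)$ is then invariant under these maps. So the law of $u$ given $Y_t$ is invariant under those that also fix $Y_t$.

Consequently, adding $y_t$ to the span increases $\|\Pi u\|^2$ by at most $1/(D-2T)$ in expectation. Just before $Y_t$ is added, $\mathbb E\|\Pi Z_t\|^2\le2T/(D-2)$. The new direction $Y'=Y_t-\Pi Y_t$ satisfies

$$|\langle Y',u\rangle|\le|\lambda_t|+\|\Pi Z_t\|,\qquad\|Y'\|\ge\langle Y',Z_t\rangle\ge1-2\|\Pi Z_t\|.$$

Adding $Y_t$ therefore increases $\|\Pi u\|^2$ by at most $\lambda_t^2+o(1)$ in probability. With probability tending to one, the final value is at most $1/2$. Every $y_t$ lies in the final span, so on that event $\|y_t-3u\|\ge3/\sqrt2>2$. ∎

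**The objective.** Let $N=\lfloor L\Delta/(402\gamma^2)\rfloor\ge1$. Write $x=(x^{(1)},\dots,x^{(N)})$ with blocks in $\mathbb R^D$, and draw independent uniform unit vectors $u_1,\dots,u_N\in\mathbb R^D$.

Let $H(y)=\|y\|^2/2$ for $\|y\|\le1$, and $H(y)=\|y\|-1/2$ otherwise. Let $\psi(s)$ equal $1$ on $[0,1]$, $\cos^2(\pi(s-1)/2)$ on $[1,2]$, and $0$ beyond. Define

$$\psi_0=1,\qquad\psi_k=\psi(\|x^{(k)}-3u_k\|),\qquad\phi(x)=\sum_{k=1}^N\big[H(x^{(k)}-3\psi_{k-1}u_k)-3\psi_{k-1}\big].$$

Then $\phi(0)-\inf\phi\le3N$. Each $\nabla\psi_k$ is bounded by $2$ and is $5$-Lipschitz, while $\nabla H$ is bounded by $1$ and is $1$-Lipschitz. By the chain rule, each summand is smooth with constant $37+15+15=67$. Summands of equal parity use disjoint blocks, so $\phi$ is $134$-smooth.

With $U_k=\nabla H(x^{(k)}-3\psi_{k-1}u_k)$, block $k$ of the gradient is

$$\nabla_k\phi=U_k-3\big(1+\langle u_{k+1},U_{k+1}\rangle\big)\nabla\psi_k,\tag{14}$$

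where the second term is absent for $k=N$. Suppose that $\psi_N=0$, and take the least $k$ with $\psi_k<1$. Then $U_k$ is the unit vector along $x^{(k)}-3u_k$, and the second term adds a nonnegative multiple of it. Hence

$$\psi_N=0\implies\|\nabla\phi\|\ge1.\tag{15}$$

The function $f(x)=(134\gamma^2/L)\,\phi(Lx/(134\gamma))$ satisfies Assumptions 4.1 and 4.2 with $x_0=0$. We work with $\phi$ from now on, so gradients are divided by $\gamma$. Write $\bar\sigma=\sigma/\gamma$ and $\bar\zeta=\zeta/\gamma$.

**The oracle.** Set

$$\mathcal E=\gamma^2-\frac{(1-\delta)\zeta^2}\delta,\qquad\theta=\frac{\delta\mathcal E}{\gamma^2}\in(0,1],\qquad\omega=\bar\sigma+\sqrt{\theta(1-\theta)}.$$

Note that $1-\theta=(1-\delta)(1+\bar\zeta^2)$.

If $\psi_N>0$, return $g=\hat g=\nabla\phi$. Otherwise let $k=1+\max\{j\ge0:\psi_j>0\}$, so that $\nabla_k\phi=U_k$. Draw a uniform unit vector $Z$ orthogonal to $x^{(k)}$ and $u_k$. Regard $Z$ and $U_k$ as supported on block $k$, and set

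$$g=\nabla\phi+\bar\sigma Z,\qquad\hat g=g-(1-\theta)U_k+\sqrt{\theta(1-\theta)}\,Z.$$

Assumption 4.3 holds. Since $Z\perp U_k$ and $\|U_k\|\le1$,

$$\|\hat g-g\|^2\le1-\theta=(1-\delta)(1+\bar\zeta^2),\qquad\|g\|^2=\|\nabla\phi\|^2+\bar\sigma^2.$$

Together with (15), these give (4) and (5).

By (14), the blocks of $\hat g$ other than $k$ are determined by $x$, the vectors $u_1,\dots,u_{k-1}$, and $\langle x^{(k)},u_k\rangle$. Block $k$ equals $\theta U_k+\omega Z$. This is a multiple of $x^{(k)}$ plus $\omega(\lambda u_k+Z)$, where $|\lambda|\le3\theta/\omega$. Both the multiple and $\lambda$ are determined by the same data.

**Counting queries.** Divide time into epochs of length $n=1+\lfloor\omega^2/(36\theta^2)\rfloor$. We have

$$n\ge\frac{1+\omega^2/\theta^2}{37}\ge\frac1{37}\Big(\frac1\theta+\frac{\bar\sigma^2}{\theta^2}\Big),\qquad N\ge\frac{L\Delta}{804\gamma^2}.$$

Therefore

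$$Nn\ge\frac{L\Delta}{30000}\Big(\frac1{\delta\mathcal E}+\frac{\sigma^2}{\delta^2\mathcal E^2}\Big)\ge T.$$

The last step uses $\delta\mathcal E\le2\cdot10^{-5}\max\{L\Delta/T,\ \sigma\sqrt{L\Delta/T}\}$. The first $T$ points thus fall within $N$ epochs.

Consider a modified run in which, during epoch $j$, the oracle replaces $\psi_i$ and $\nabla\psi_i$ by zero for all $i\ge j$. Fix $j$. In this run, the answers before epoch $j$ do not depend on $u_j$.

A player in Lemma A.4 who knows the other hidden vectors can therefore simulate all points through epoch $j$, by submitting their $j$th blocks. The player needs a vector $Y_t$ only for the first $n-1$ queries of that epoch. Hence

$$\sum_t\lambda_t^2\le9(n-1)\theta^2/\omega^2\le1/4.$$

Take $D$ large and apply a union bound over $j$. With probability at least $1-p$, every $\psi_j$ vanishes at all points in epochs $1,\dots,j$. On this event the modified and true runs coincide, and $\psi_N=0$ at all $T$ points. By (15), $\|\nabla f(x_t)\|\ge\gamma$ for every $t<T$. Averaging over $u_1,\dots,u_N$ gives a fixed instance with the same guarantee. ∎
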